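# Lepskii-Type Parameter Selection for Kernel Ridge Regression Needs $\log n$ Solves under Heteroscedastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many ridge systems a Lepskii-type rule must solve to equip kernel ridge regression (KRR) with optimal learning rates from $n$ samples. Under the standard assumptions, which bound the noise without fixing its variance, the answer is of order $\log n$. Any rule that judges $m\le c\log n$ adaptively placed estimates by their norms and inner products loses a factor $n^{c/m}$, in both the $L^2$ norm and the RKHS norm. If the variance is known up to a variation $\eta\ge n^{-1/\log\log n}$, the answer is of order $\log n/\log(2/\eta)$. The obstruction is specific to this class of rules: a residual test corrected by leverage scores attains the optimal rates in both norms with $O(\log\log n)$ solves, whatever the variance profile.

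## 1. Introduction

Kernel ridge regression (KRR) attains optimal learning rates when its regularization parameter matches the regularity of the target and the capacity of the kernel [7, 8]. Both are unknown in applications, so KRR is solved for several parameters and the results are compared. Since the rates cannot be improved, the remaining question about a selection strategy is how many of these solves it needs.

Two families of strategies work without splitting the data. The Lepskii-type principle (LP) compares estimates with one another [6, 10, 13]. On a geometric grid it takes $O(\log n)$ solves, and the version of Blanchard, Mathé and Mücke [6] is optimal up to a power of $\log\log n$ in both the $L^2$ norm and the norm of the reproducing kernel Hilbert space (RKHS). Lin [12] proposed adaptive selection with uniform subdivision (ASUS) to remove this factor while comparing only successive estimates, and [17] carries the idea to random features. The uniform grid, however, has about $n$ points, up to logarithmic factors.

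The discrepancy-type principle (DP) compares a residual with the noise level. Its smoothed versions [5, 9, 14] reach optimal $L^2$ rates, and a single monotone discrepancy can be searched by bisection. The guarantees in [9, 14] assume a constant noise variance, whereas LP needs only an upper bound on the noise.

Less is known about lower bounds. Fast balancing [3] saves solves when the target has no large gaps in its spectrum. The closest lower bound we know is due to Blanchard, Hoffmann and Reiß [4], who defeat stopping rules for spectral cut-off by placing signal at a frequency that has not been inspected. We borrow this idea, but their argument does not transfer to KRR. Every ridge estimate depends on all frequencies, parameters may be visited in any order, and exact values from different solves may be combined to cancel their leading terms.

The purpose of this paper is to find the coarsest subdivision that such rules can afford. We show that a small, unknown variation of the noise variance can imitate a signal at any scale near which few systems have been solved. This yields a lower bound of order $\log n$ for a class of rules containing ASUS, LP, DP and generalized cross-validation, together with its sharp dependence on the size of the variation. We then give a rule that attains the bound and needs no uniform subdivision. Deleting the diagonal of its test statistic takes the rule out of the class and reduces the number of solves to $O(\log\log n)$ under the assumptions of [12].

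## 2. Kernel Ridge Regression and Path Rules

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, normalized so that $K(x,x)\le1$, with RKHS $(\mathcal H_K,\|\cdot\|_K)$. The sample $D=\{(x_i,y_i)\}_{i=1}^n$, $n\ge16$, is drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, $\|f\|_D^2=\frac1n\sum_if(x_i)^2$, $K_x=K(x,\cdot)$, $y_D=(y_1,\dots,y_n)^T$ and

$$L_Kf=\int f(x)K_x\,d\rho_X,\qquad L_{K,D}f=\frac1n\sum_if(x_i)K_{x_i},\qquad S_D^Ty_D=\frac1n\sum_iy_iK_{x_i}.$$

KRR is the estimate $f_{D,\lambda}=(L_{K,D}+\lambda I)^{-1}S_D^Ty_D$. With $\mathbf K=\frac1n(K(x_i,x_{i'}))_{i,i'}$, its hat matrix is $H_\lambda=\mathbf K(\mathbf K+\lambda I)^{-1}$. The diagonal entries of $H_\lambda$ are the leverage scores, and their sum $\mathcal N_D(\lambda)$ is the empirical effective dimension.

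**Assumption 1.** For known $\sigma>0$, $v\ge0$ and $\eta\in(0,1]$, and for all $x$,

$$E\big[e^{|y-f_\rho(x)|/\sigma}\mid x\big]\le2,\qquad |\mathrm{Var}(y\mid x)-v|\le\eta\sigma^2 .$$

By Jensen's inequality, the Bernstein condition of [12] with constants $M,\gamma$ gives the first inequality with $\sigma=M+2\gamma$. That inequality implies $\mathrm{Var}(y\mid x)\le2\sigma^2$, so the second is automatic for $v=\sigma^2$ and $\eta=1$. Thus $\eta=1$ is the usual setting of LP, and $\eta\to0$ approaches that of DP.

**Assumption 2.** $f_\rho=L_K^rh_\rho$ for some $r\in[\frac12,1]$ and $\|h_\rho\|_\rho\le R$.

**Assumption 3.** For some $s\in(0,1]$ and all $\lambda>0$, $\ \mathcal N(\lambda):=\mathrm{Tr}((L_K+\lambda I)^{-1}L_K)\le C_0\lambda^{-s}$.

The a-priori parameter $\lambda_*=n^{-1/(2r+s)}$ gives the optimal rates $\lambda_*^r$ in $\|\cdot\|_\rho$ and $\lambda_*^{r-1/2}$ in $\|\cdot\|_K$ [7, 8]. We measure an estimate by the factors it loses against them:

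$$\mathcal E_\rho(f)=\frac{\|f-f_\rho\|_\rho}{\lambda_*^{r}},\qquad \mathcal E_K(f)=\frac{\|f-f_\rho\|_K}{\lambda_*^{r-1/2}}.$$

ASUS and LP examine the outputs only through inner products of estimates, such as

$$\langle f_{D,\lambda},f_{D,\lambda'}\rangle_K=\tfrac1n\,y_D^T\mathbf K(\mathbf K+\lambda I)^{-1}(\mathbf K+\lambda'I)^{-1}y_D .$$

The following definition grants all quantities of this kind.

**Definition 2.1 (Path rule).** A path rule with $m$ solves knows $K$ and $x_1,\dots,x_n$ and may be randomized. In round $k=1,\dots,m$ it chooses $\lambda_k>0$, with repetition allowed. It then reads the exact value of $\frac1ny_D^TF(\mathbf K)y_D$ for every $F$ in

$$\mathcal F_k=\Big\{P(t)\prod_{l\le k}(t+\lambda_l)^{-2}:\ P\text{ a real polynomial of degree at most }4k\Big\}.$$

Finally it chooses $F\in\mathcal F_m$ and returns $\hat f=F(L_{K,D})S_D^Ty_D$. Each choice is a Borel function of the inputs, the internal randomness and the earlier readings.

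Besides ASUS and LP, this covers DP and its ridge-smoothed versions, quasi-optimality, generalized cross-validation and marginal likelihood, with any search strategy. The output may be one KRR estimate or any linear combination of the computed estimates. The spectrum of $\mathbf K$, and hence $\mathcal N_D$, is free.

Two questions arise. How small can $m$ be while $\mathcal E_\rho$ or $\mathcal E_K$ stays bounded? Can a rule outside this class do with fewer solves?

## 3. Optimal Number of Solves for KRR

We begin with the spectral property behind the lower bound. A rational function cannot concentrate at a point near which it has few poles, and the constant in this statement does not depend on its degree.

**Proposition 3.1.** Let $0<\theta_{-q}<\dots<\theta_q$ satisfy $\theta_{i+1}\ge e\theta_i$. Let $F$ be a rational function whose poles, counted with multiplicity and including those at infinity, can be written as $-\nu_i$ with distinct labels $0<|i|<q$. Suppose that $\nu_i\in[\theta_i,\infty]$ for $i>0$ and $\nu_i\in[0,\theta_i]$ for $i<0$. Then

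$$|F(\theta_0)|\le64\sum_{0<|i|\le q}|F(\theta_i)|\min\{1,\theta_0/\theta_i\}.$$

All proofs are given in Section 4. To see the use of the proposition, suppose that $\mathcal N(\lambda)\asymp\lambda^{-s}$ with $0<s<1$. The eigenvalues of size about $\theta$ then carry noise energy of order $\theta^{-s}/n$. Measured against this energy, the weights $\min\{1,\theta_0/\theta_i\}$ decay geometrically on both sides of $\theta_0$. A slight change of the variance at the scales $\theta_i$ can therefore reproduce all readings of a strong signal at $\theta_0$. This leads to our main result.

**Theorem 3.2.** For every $s\in(0,1)$ there are constants $c,n_0>0$, a Mercer kernel, and a marginal $\rho_X$ satisfying Assumption 3, with the following property. Let $n\ge n_0$, $\eta\in(0,1]$ and

$$1\le m\le\frac{c\log n}{\log(2/\eta)}.$$

For every path rule with $m$ solves there is a distribution $\rho$ with marginal $\rho_X$ such that

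- the noise is Gaussian with $1\le\mathrm{Var}(y\mid x)\le1+\eta$, so that Assumption 1 holds with $\sigma=3$ and $v=1$;
- Assumption 2 holds with $R=1$ and some $r\in[\frac58,\frac78]$;
- with probability at least $3/4$,

$$\min\{\mathcal E_\rho(\hat f),\mathcal E_K(\hat f)\}\ge n^{c/m}.$$

The rule may know $s$ and $\rho_X$. For any fixed $\eta$, however small, a bounded number of solves loses a power of $n$. Even a polylogarithmic loss requires $m\gtrsim\log n/\log\log n$.

We now give a matching rule. Like ASUS, it moves from small to large parameters and stops at the first failed test. Its plain statistic is a smoothed discrepancy in the sense of [5, 9, 14]. The corrected statistic deletes the diagonal, a device from specification testing [18]. The importance of leverage scores under heteroscedastic noise is also known for cross-validation [1].

**Definition 3.3 (Selection by strides and bisection, SSB).** Fix $\delta\in(0,1)$ and integers $1\le J\le\log_2n$ and $\ell\ge1$. Put

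$$\varrho=n^{1/J},\qquad w=\varrho^\ell,\qquad \lambda_j=\varrho^j/n\quad(0\le j\le J),\qquad \tau_j=\lambda_{\ell\lfloor(j-1)/\ell\rfloor}\quad(j\ge1).$$

With the residual $\mathbf e=(I-H_{\lambda_j})y_D$, the two versions of the rule use

$$\begin{aligned}
&\text{plain:}&& T_j=\tfrac1n\big(\mathbf e^TH_{\tau_j}\mathbf e-v\,\mathcal N_D(\tau_j)\big),&&\omega=1+\eta w;\\
&\text{corrected:}&& T_j=\tfrac1n\textstyle\sum_{i\ne i'}(H_{\tau_j})_{ii'}\mathbf e_i\mathbf e_{i'},&&\omega=1.
\end{aligned}$$

Let $V_j=\frac{\sigma^2\omega}{n}\big(\mathcal N_D(\lambda_j)+w\log^2\frac{16n}\delta\big)$. An index $j\ge1$ *passes* if $T_j\le C^*V_j$, where $C^*$ is the absolute constant fixed in the proof of Lemma 4.2. The index $0$ passes by convention.

Test the positive multiples of $\ell$ below $J$ in increasing order, and then $J$, until one fails. If none fails, set $\hat\jmath=J$. Otherwise bisect between the last passing index and the failing one, until $\hat\jmath$ passes and $\hat\jmath+1$ fails. Return $\hat f=f_{D,\lambda_{\hat\jmath}}$.

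SSB visits at most $1+\lceil J/\ell\rceil+\lceil\log_2\ell\rceil$ parameters, including all the $\tau_j$ that it uses. The plain version is a path rule. The corrected version needs the diagonal of $H_{\tau_j}$ in place of its trace, and uses neither $v$ nor $\eta$.

**Theorem 3.4.** Under Assumptions 1–3, with confidence $1-\delta$ either version of SSB satisfies

$$\max\{\mathcal E_\rho(\hat f),\mathcal E_K(\hat f)\}\le C\varrho\sqrt{\omega(1+wn^{-s/4})}\,\log^{3/2}\frac{16}\delta,\tag{3.1}$$

where $C$ depends only on $\sigma,R,C_0,s$. With $J_n=\lfloor\log_2n\rfloor$ and $\ell_n=\lceil\log n/\log\log n\rceil$, this has the following consequences.

1. For $2\le m\le J_n$, the plain version with $J=m-1$ and $\ell=1$ uses at most $m$ solves. Its bound is $O\big(n^{2/(m-1)}\log^{3/2}\frac{16}\delta\big)$.
2. The plain version with $J=J_n$ and $\ell=\min\{\lceil\log_4(2/\eta)\rceil,\ell_n\}$ uses $O\big(\frac{\log n}{\log(2/\eta)}+\log\log n\big)$ solves. Its bound is $O\big(\log^{3/2}\frac{16}\delta\big)$.
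3. The corrected version with $J=J_n$ and $\ell=\ell_n$ uses $O(\log\log n)$ solves. Its bound is $O\big(\log^{3/2}\frac{16}\delta\big)$.

Suppose that a path rule loses at most a constant factor $A\ge2$, with confidence $1/2$, on all the distributions in Theorem 3.2. That theorem then forces $m\ge c\log n/\max\{\log(2/\eta),\log A\}$. Together with part 2, this shows that the worst-case number of solves needed by path rules for optimal rates is

$$\Theta\Big(\frac{\log n}{\log(2/\eta)}\Big)\qquad\text{for all }\ n^{-1/\log\log n}\le\eta\le1 .$$

In the setting of [12], where $\eta=1$, the grid of ASUS can thus be reduced to order $\log n$ points and no further. By part 1, the best loss with fewer solves is $n^{\Theta(1/m)}$. By part 3, leverage scores give an exponential saving over every path rule.

These results count solves, which is the relevant cost when each parameter needs its own factorization or call to a solver. They do not bound arithmetic operations, since one full eigendecomposition yields the whole path. Hold-out and leave-one-out are not path rules, and we make no claim that the $\log\log n$ terms are necessary. It would be interesting to extend Theorem 3.2 to rules that read only validation errors.

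## 4. Proofs

We first prove the proposition, by Lagrange interpolation with prescribed poles in the classical manner of [16].

**Proof of Proposition 3.1.** By scaling, assume $\theta_0=1$. For each unused label $0<|i|\le q$, set $\nu_i=\infty$ if $i>0$ and $\nu_i=0$ if $i<0$. Let $\Pi=\prod_{0<|i|\le q}\pi_i$, where

$$\pi_i(t)=\frac{1-t/\theta_i}{1+t/\nu_i}\quad(i>0),\qquad \pi_i(t)=\frac{t-\theta_i}{t+\nu_i}\quad(i<0).$$

Every pole of $F$ is a pole of $\Pi$ of at least the same order. Since the label $-q$ is unused, $F/\Pi$ vanishes at $0$. Hence $F(t)/(t\Pi(t))$ vanishes at infinity and has at most simple poles, located at the $\theta_i$ with $i\neq0$. Its partial fraction expansion gives

$$F(1)=\Pi(1)\sum_{i\ne0}\frac{F(\theta_i)}{\theta_i\Pi'(\theta_i)(1-\theta_i)}.$$

We have $|\Pi(1)|\le1$, $\ |1-\theta_i|\ge\frac12\max\{1,\theta_i\}$ and $\theta_i|\pi_i'(\theta_i)|\ge\frac12$. For $l\ne i$, the position of $\nu_l$ implies

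$$|\pi_l(\theta_i)|\ge\frac{|\theta_l-\theta_i|}{\theta_l+\theta_i}\ge\tanh\frac{|l-i|}2 .$$

As $\prod_{k\ge1}\tanh(k/2)=0.30\ldots>\frac14$, we get $\theta_i|\Pi'(\theta_i)|\ge\frac1{32}$. The claim follows. ∎

The change of variance that imitates a signal depends on the parameters chosen by the rule, which depend in turn on the variances. The next lemma removes this circularity. Its proof uses the adaptive orthonormal coordinates familiar from information-based complexity [15].

**Lemma 4.1.** Let $\zeta$ be uniform on $[0,1]^N$. An observer asks a fixed number of questions $(\varphi,\psi)\in\mathbb R^N\times\mathbb R$, each a Borel function of the earlier answers. The answer is $\langle\varphi,\zeta\rangle$ in experiment 0 and $\langle\varphi,\zeta\rangle+\psi$ in experiment 1. Let $E$ be a Borel set of answer sequences and let $\epsilon_1,\dots,\epsilon_N\ge0$. Suppose that, along each sequence in $E$, every linear combination $(\varphi,\psi)$ of the questions satisfies $|\psi|\le\sum_i\epsilon_i|\varphi_i|$. Then

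$$P_1(E)\ge P_0(E)-2\sum_i\epsilon_i .$$

**Proof.** Along a sequence in $E$, the map $\varphi\mapsto\psi$ is a well-defined linear functional on the span of the vectors asked. By the Hahn–Banach theorem it equals $\langle\varphi,b\rangle$ for some $b$ with $|b_i|\le\epsilon_i$ for all $i$. Take the shortest such $b$, and put $b=0$ outside $E$.

For $\zeta\in\mathbb R^N$, let $b(\zeta)$ be the vector attached to the answers of experiment 0. Let $E_0$ be the set of $\zeta$ for which these answers lie in $E$. If $\zeta\in E_0$, induction over the questions shows that experiment 1 at $\zeta-b(\zeta)$ gives the same answers.

We claim that $\zeta\mapsto\zeta-b(\zeta)$ agrees on $E_0$ with a bijection of $\mathbb R^N$ that preserves Lebesgue measure. Run experiment 0 and apply Gram–Schmidt to the vectors $\varphi$ in order, skipping dependent ones. Apply the same linear operations to the numbers $\psi$. This produces pairs $(e_k,d_k)$. Continue Gram–Schmidt with the coordinate vectors until the $e_k$ form a basis, and put $d_k=\langle e_k,b(\zeta)\rangle$ for the added vectors.

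With $z_k=\langle e_k,\zeta\rangle$, each pair $(e_k,d_k)$ is a Borel function of $z_1,\dots,z_{k-1}$. It follows that

$$\Psi_0(z)=\sum_kz_ke_k\qquad\text{and}\qquad\Psi_1(z)=\sum_k(z_k-d_k)e_k$$

are measure-preserving bijections. Indeed, $e_1$ and $d_1$ are constant, and fixing $z_1$ leaves a map of the same form onto a hyperplane orthogonal to $e_1$. Induction on $N$ and Fubini's theorem then apply. On $E_0$ we have $\sum_kd_ke_k=b(\zeta)$, so $\Psi_1\Psi_0^{-1}(\zeta)=\zeta-b(\zeta)$, as claimed.

Thus $P_1(E)$ is at least the measure of $\{\zeta\in E_0:\zeta-b(\zeta)\in[0,1]^N\}$. This set contains $E_0\cap\prod_i[\epsilon_i,1-\epsilon_i]$, whose measure is at least $P_0(E)-2\sum_i\epsilon_i$. ∎

**Proof of Theorem 3.2.** In this proof, implicit constants depend only on $s$, and $n$ is large in terms of $s$.

*Step 1: the example.* Let $\mathcal X=\{0\}\cup\{1/j:j\ge1\}$ and $\gamma=(1/s-1)/2$. Put $K(1/j,1/j)=j^{-\gamma}$ and $K=0$ elsewhere. This is a Mercer kernel on a compact set. Let $\rho_X$ give mass $\frac12$ to $0$ and mass $p_j=c_sj^{-1-\gamma}$ to $1/j$, where $c_s$ is the normalizing constant. The eigenvalues of $L_K$ are $\mu_j=j^{-\gamma}p_j=c_sj^{-1/s}$, so Assumption 3 holds. A function $f$ with $f(0)=0$ and coefficients $\beta_j=\sqrt{p_j}f(1/j)$ satisfies

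$$\|f\|_\rho^2=\sum_j\beta_j^2,\qquad\|f\|_K^2=\sum_j\beta_j^2/\mu_j,\qquad\|L_K^{-r}f\|_\rho^2=\sum_j\beta_j^2/\mu_j^{2r}.$$

Let $f_\rho$ be such a function. Let the noise be Gaussian with variance $\sigma_j^2$ at $1/j$ and $\sigma_0^2$ at $0$, and let $n_j$ count the inputs equal to $1/j$. When $n_j>0$, the matrix $\mathbf K$ has a rank-one block on these inputs, with eigenvalue $t_j=j^{-\gamma}n_j/n$.

Among the standardized noise variables at $1/j$, let $z_j$ be $\sqrt{n_j}$ times their mean and $\chi_j$ their centered sum of squares. Let $\chi_0$ be the sum of squares of those at $0$. Given the inputs, the $z_j$ are independent standard normal variables. Summing over the observed points, we have

$$\frac1ny_D^TF(\mathbf K)y_D=\sum_{j\ge1}F(t_j)Y_j^2+\frac{F(0)}n\sum_{j\ge0}\sigma_j^2\chi_j,\qquad Y_j=\sqrt{\frac{t_j}{\mu_j}}\,\beta_j+\frac{\sigma_jz_j}{\sqrt n}.\tag{4.1}$$

The estimate $F(L_{K,D})S_D^Ty_D$ has coefficients

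$$\hat\beta_j=g(t_j)\sqrt{\mu_j/t_j}\;Y_j,\qquad\text{where } g(t)=tF(t).\tag{4.2}$$

Let $U$ be the set of integers in $\big[\frac{\log n}{7/4+s},\frac{\log n}{5/4+s}\big]$. This interval has length at least $\frac1{13}\log n$, so the set $U'$ of integers in its middle third has at least $\frac1{40}\log n$ elements. For $u\in U$ define the block

$$\mathcal B_u=\{j:u\le\log(1/\mu_j)<u+1\}.$$

Then $|\mathcal B_u|\asymp e^{su}\ge n^{s/3}$, and $np_j\gtrsim n^{1/5}$ for $j\in\mathcal B_u$. Let $\Omega$ be the event that, for all $u\in U$ and $j\in\mathcal B_u$,

$$|\log(t_j/\mu_j)|\le\tfrac12,\qquad|z_j|\le\log n,\qquad\sum_{j'\in\mathcal B_u}z_{j'}^2\ge\tfrac12|\mathcal B_u|,\qquad\sum_{j'\in\mathcal B_u}\chi_{j'}\le\chi_0 .$$

The first three conditions hold with probability tending to one, by Chernoff bounds and a union bound. So does the last, because $\chi_0/n\to\frac12$ in probability while the total $\rho_X$-mass of the blocks tends to zero. Hence $P(\Omega)\ge\frac{19}{20}$ for large $n$.

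Let $\zeta_0$ and $\zeta_u$, $u\in U$, be independent and uniform on $[0,1]$. Put $\sigma_0^2=1+\eta\zeta_0$, put $\sigma_j^2=1+\eta\zeta_u$ for $j\in\mathcal B_u$, and put $\sigma_j^2=1$ otherwise. Denote by $P_0$ the resulting joint law when $f_\rho=0$.

*Step 2: most scales are missed.* Set

$$\Delta=\Big\lfloor\frac{\log n}{10^4m}\Big\rfloor,\qquad h=\frac{\min\{s,1-s\}}{12}\,\Delta,\qquad q=6m .$$

By taking $c$ small, we may assume that $\Delta\ge3$ and that $h/\log(2/\eta)$ exceeds any prescribed constant depending on $s$.

Call $u\in U'$ *missed* if, for each $i=1,\dots,m$, the interval $[u-4i\Delta,u+4i\Delta]$ contains fewer than $i$ of the numbers $\log(1/\lambda_l)$, counted with repetition. For every $u$ that is not missed, choose an interval violating this condition. By the Vitali covering lemma, some disjoint subfamily covers all these $u$ once its intervals are tripled. The indices $i$ of this subfamily sum to at most $m$. Therefore at most $25m\Delta\le\frac1{400}\log n$ integers of $U'$ are not missed. By averaging, we can fix $u\in U'$ with

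$$P_0(u\text{ is missed})\ge\tfrac9{10}.\tag{4.3}$$

Fix $j^*\in\mathcal B_u$ and put $\theta_0=t_{j^*}$. For $0<|i|\le q$ we have $u-i\Delta\in U$. Let $\theta_i$ be any point in the convex hull of $\{t_j:j\in\mathcal B_{u-i\Delta}\}$. On $\Omega$,

$$\log(1/\theta_i)\in\big[u-i\Delta-\tfrac12,\ u-i\Delta+\tfrac32\big]\qquad(|i|\le q),$$

so consecutive ratios of the $\theta_i$ are at least $e$.

Suppose that $u$ is missed, and let $F$ belong to $\mathcal F_m$ or to $t\mathcal F_m$. Then $F$ has at most $4m+1<q$ poles. Label those of modulus above $e^{-u}$ by $1,2,\dots$ in increasing order of modulus, and the others by $-1,-2,\dots$ in decreasing order. Each solve contributes at most two finite poles, so

$$|\log(1/\nu_i)-u|>2|i|\Delta\ge|i|\Delta+\tfrac32 .$$

Proposition 3.1 therefore applies on $\Omega$ and gives

$$|F(\theta_0)|\lesssim\sum_{0<|i|\le q}|F(\theta_i)|\min\{1,e^{-i\Delta}\}.\tag{4.4}$$

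We will combine this with the geometric series bound

$$\sum_{i\ne0}e^{\alpha i\Delta}\min\{1,e^{-i\Delta}\}\lesssim e^{-\min\{\alpha,1-\alpha\}\Delta}\le e^{-6h},\qquad\alpha\in\Big\{\frac s2,\ s,\ \frac{1+s}2\Big\}.\tag{4.5}$$

*Step 3: a signal at the missed scale goes unnoticed.* Define $r$ by $\lambda_*=e^{-u-h}$, that is, $2r+s=\log n/(u+h)$. Since $u\in U'$ and $h\le\Delta$, we have $r\in[\frac58,\frac78]$. Let $f_\rho$ have the single nonzero coefficient $\beta_{j^*}=\mu_{j^*}^r$, so that Assumption 2 holds with $R=1$. Denote by $P_1$ the joint law with this target and the same random variances. From $\lambda_*^{2r}=\lambda_*^{-s}/n$ we obtain

$$\beta_{j^*}\asymp e^{rh}\lambda_*^r,\qquad n^{s/3}\lesssim n\beta_{j^*}^2\lesssim e^{3h}e^{su}.\tag{4.6}$$

Condition on the inputs, the standardized noise, the rule's randomness, and all variance variables except $\zeta_0$ and $\zeta_{u-i\Delta}$, $0<|i|\le q$. The conditioned variables have the same law under $P_0$ and $P_1$, and they determine $\Omega$. Assume that $\Omega$ holds.

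By (4.1), the reading for $F$ is a known term plus an answer of the form in Lemma 4.1. The question depends linearly on $F$. Its coordinates for $\zeta_0$ and $\zeta_{u-i\Delta}$ are

$$\varphi_0=\frac\eta nF(0)\chi_0,\qquad\varphi_i=\frac\eta n\sum_{j\in\mathcal B_{u-i\Delta}}\big(F(t_j)z_j^2+F(0)\chi_j\big),$$

and $\psi$ is $F(\theta_0)$ times the change in $Y_{j^*}^2$ caused by the signal. By (4.6) and $|z_{j^*}|\le\log n$, we have $|\psi|\lesssim\beta_{j^*}^2|F(\theta_0)|$. Each round amounts to finitely many questions, one for each element of a basis of $\mathcal F_k\subset\mathcal F_m$.

Let $F\in\mathcal F_m$. By the intermediate value theorem, we can choose the $\theta_i$ so that

$$\sum_{j\in\mathcal B_{u-i\Delta}}F(t_j)z_j^2=F(\theta_i)\sum_{j\in\mathcal B_{u-i\Delta}}z_j^2 .$$

The last two conditions of $\Omega$ then give

$$\frac\eta n\,e^{s(u-i\Delta)}|F(\theta_i)|\lesssim|\varphi_i|+|\varphi_0| .$$

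If $u$ is missed, (4.4) and (4.6) yield

$$|\psi|\lesssim\frac{e^{3h}}\eta\sum_{0<|i|\le q}e^{si\Delta}\min\{1,e^{-i\Delta}\}\,\big(|\varphi_i|+|\varphi_0|\big).$$

Thus Lemma 4.1 applies to the event that $u$ is missed, and by (4.5) its constants satisfy $\sum_i\epsilon_i\lesssim\eta^{-1}e^{-3h}$. For $c$ small this gives $2\sum_i\epsilon_i\le\frac1{10}$. Removing the conditioning and using (4.3), we get

$$P_1(\Omega\text{ holds and }u\text{ is missed})\ge\tfrac9{10}-\tfrac1{20}-\tfrac1{10}=\tfrac34.\tag{4.7}$$

*Step 4: the error on this event.* Let $g\in t\mathcal F_m$ be the function in (4.2) for the returned estimate. Now choose $\theta_i$ to minimize $|g(t_j)|$ over $j\in\mathcal B_{u-i\Delta}$. The target vanishes on these blocks, so (4.2) and $\Omega$ imply, for $0<|i|\le q$,

$$\|\hat f-f_\rho\|_\rho^2\gtrsim g(\theta_i)^2\,\frac{e^{s(u-i\Delta)}}n,\qquad\|\hat f-f_\rho\|_K^2\gtrsim g(\theta_i)^2\,\frac{e^{(1+s)(u-i\Delta)}}n .$$

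Let $(\mathcal E,\alpha)$ be either $(\mathcal E_\rho(\hat f),\frac s2)$ or $(\mathcal E_K(\hat f),\frac{1+s}2)$. In both cases the squared optimal rate is $e^{2\alpha(u+h)}/n$, and so $|g(\theta_i)|\lesssim\mathcal E\,e^{\alpha(h+i\Delta)}$. By (4.4) and (4.5),

$$|g(\theta_0)|\lesssim\mathcal E\,e^{-5h}.$$

If $|g(\theta_0)|\ge\frac13$, it follows that $\mathcal E\gtrsim e^{5h}$. Otherwise (4.2) and (4.6) give $|\hat\beta_{j^*}|\le\frac12\beta_{j^*}$ for large $n$, whence $\mathcal E\gtrsim e^{(r-1/2)h}\ge e^{h/8}$. Since $h$ is large, in either case

$$\mathcal E\ge e^{h/16}\ge n^{c/m}$$

for $c$ small enough. Finally, (4.7) is an average over the variance profile, so it holds for at least one fixed profile. This completes the proof of Theorem 3.2. ∎

For the upper bound we use two published inequalities.

**(I)** [2, Lemma 3.6]. Consider $n$ i.i.d. vectors in the unit ball of a separable Hilbert space, with second moment operator $\Sigma$ and empirical version $\Sigma_n$. If $\frac9n\log\frac n{\delta'}\le t\le\|\Sigma\|$, then $\Sigma+tI\preceq2(\Sigma_n+tI)$ with confidence $1-\delta'$.

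**(II)** [11, Proposition 1.1]. Let $\varepsilon$ have independent centered coordinates with $Ee^{|\varepsilon_i|/\sigma}\le2$, and let $A$ be a symmetric matrix. There is an absolute constant $C$ such that, for every $\xi>0$, with confidence $1-2e^{-\xi}$,

$$|\varepsilon^TA\varepsilon-E\,\varepsilon^TA\varepsilon|\le C\sigma^2\big(\|A\|_{HS}\sqrt\xi+\|A\|\xi^2\big).$$

From now on, implicit constants depend only on $\sigma,R,C_0,s$. Write $\varepsilon_i=y_i-f_\rho(x_i)$ and

$$\xi=\log\frac{16n}\delta,\qquad\bar\lambda=\frac{18\xi}n,\qquad b_\lambda=\lambda(L_{K,D}+\lambda I)^{-1}f_\rho,\qquad B(\lambda)=\|b_\lambda\|_D^2 .$$

Both $B(\lambda)$ and $\lambda\mathcal N_D(\lambda)$ are nondecreasing, and $B(\lambda)\le\lambda\|f_\rho\|_K^2\le\lambda R^2$.

**Lemma 4.2.** Under Assumptions 1 and 2, with confidence $1-\delta$ the following hold for all $0\le j\le J$.

(a) $L_K\preceq2L_{K,D}+\bar\lambda I$.

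(b) $\mathcal N_D(\lambda_j)\le(1+\bar\lambda/\lambda_j)(4\mathcal N(\lambda_j)+1)$.

(c) $\frac1n\varepsilon^TH_{\lambda_j}\varepsilon\lesssim V_j$.

(d) If $j\ge1$ fails, then $V_j\lesssim B(\lambda_j)$. If $j\ge1$ passes, then $B(\lambda_j)-B(\tau_j)\lesssim V_j$.

**Proof.** Claim (a) is trivial if $\bar\lambda>1$. Otherwise consider the vectors $(K_{x_i},1)/\sqrt2$ in $\mathcal H_K\oplus\mathbb R$, whose second moment operator has norm at least $\frac12$. Apply (I) with $t=\bar\lambda/2$ and $\delta'=\delta/16$, and restrict the resulting inequality to $\mathcal H_K$.

For (b), put $\mu=\lambda_j+\bar\lambda$ and $X_i=\langle K_{x_i},(L_K+\mu I)^{-1}K_{x_i}\rangle_K$. By (a), $\mathcal N_D(\mu)\le\frac2n\sum_iX_i$. Since $0\le\mu X_i\le1$ and $EX_i=\mathcal N(\mu)$, we have $Ee^{\mu X_i}\le e^{2\mu\mathcal N(\mu)}$. Hence $\sum_iX_i\le2n\mathcal N(\mu)+\xi/\mu$ with confidence $1-e^{-\xi}$. This gives $\mathcal N_D(\mu)\le4\mathcal N(\lambda_j)+1$, and (b) follows from the monotonicity of $\lambda\mathcal N_D(\lambda)$.

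Now condition on the inputs and write $H=H_{\lambda_j}$ and $\tau=\tau_j$. Claim (c) follows from (II) with $A=H$, because $E\,\varepsilon^TH\varepsilon\le2\sigma^2\mathcal N_D(\lambda_j)$ and $\|H\|_{HS}^2\le\mathcal N_D(\lambda_j)$.

For (d), let $(G,Z)=(H_\tau,v\mathcal N_D(\tau))$ in the plain version and $(G,Z)=(H_\tau-\mathrm{diag}H_\tau,0)$ in the corrected version. In both cases

$$\|G\|\le1,\qquad\|G\|_{HS}^2\le\mathcal N_D(\tau)\le w\mathcal N_D(\lambda_j).$$

With $\mathbf b=(b_{\lambda_j}(x_i))_i$, the residual is $\mathbf b+(I-H)\varepsilon$. Therefore

$$nT_j-\mathbf b^TG\mathbf b=2\mathbf b^TG(I-H)\varepsilon+(\varepsilon^TG\varepsilon-Z)+\varepsilon^T(HGH-GH-HG)\varepsilon .$$

We bound the absolute values of the three terms by (II), with absolute constants $C$.

- The square of the first term is a rank-one quadratic form. So this term is at most $C\sigma\xi\|G\mathbf b\|\le\frac14\|G\mathbf b\|^2+C^2\sigma^2\xi^2$.
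- The mean of the second term is at most $\eta\sigma^2w\mathcal N_D(\lambda_j)$ in absolute value in the plain version, and is zero in the corrected version. Its deviation is at most $C\sigma^2\big(\sqrt{w\mathcal N_D(\lambda_j)\xi}+\xi^2\big)\le 2CnV_j$.
- The matrix in the third term has norm at most $3$ and trace norm at most $3\mathcal N_D(\lambda_j)$. So this term is at most $C\sigma^2(\mathcal N_D(\lambda_j)+\xi^2)$.

Consequently there is an absolute constant $C^*$ such that

$$|nT_j-\mathbf b^TG\mathbf b|\le\tfrac14\|G\mathbf b\|^2+\tfrac12C^*nV_j.\tag{4.8}$$

The exceptional events used so far have total probability at most $\delta/16+9(J+1)e^{-\xi}\le\delta$.

By (4.8), $T_j\le\frac54B(\lambda_j)+\frac12C^*V_j$, which proves the claim for a failing index. For a passing index, let $\Theta=\sum_i(H_\tau)_{ii}\mathbf b_i^2$. Since $(H_\tau)_{ii}\le1/(n\tau)$, we have $\Theta\le B(\lambda_j)/\tau\le wR^2\lesssim nV_j$. In both versions,

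$$\mathbf b^TG\mathbf b\ge\mathbf b^TH_\tau\mathbf b-\Theta,\qquad\|G\mathbf b\|^2\le2\mathbf b^TH_\tau\mathbf b+2\Theta .$$

So (4.8) and $T_j\le C^*V_j$ give $\mathbf b^TH_\tau\mathbf b\lesssim nV_j$. Finally, for $t\ge0$,

$$\Big(\frac{\lambda_j}{t+\lambda_j}\Big)^2-\Big(\frac\tau{t+\tau}\Big)^2\le\Big(\frac{\lambda_j}{t+\lambda_j}\Big)^2\Big(1-\frac{\tau^2}{(t+\tau)^2}\Big)\le2\Big(\frac{\lambda_j}{t+\lambda_j}\Big)^2\frac t{t+\tau}.$$

Applied to $\mathbf K$, this gives $B(\lambda_j)-B(\tau)\le\frac2n\mathbf b^TH_\tau\mathbf b\lesssim V_j$. ∎

**Proof of Theorem 3.4.** We work on the event of Lemma 4.2. Put $a=\log\frac{16}\delta$, $\ \Gamma=\omega(1+wn^{-s/4})a^2$ and $\hat\lambda=\lambda_{\hat\jmath}$.

Since $n\lambda_*\ge n\lambda_*^{2r}=\lambda_*^{-s}\ge n^{s/3}$, we have $\bar\lambda\lesssim a\lambda_*$. By (b), $\mathcal N_D(\lambda_j)\lesssim a\lambda_j^{-s}$ whenever $\lambda_j\ge\lambda_*$. As $\varrho\ge2$ and $J\xi^2\lesssim a^2n^{s/12}$, summation gives

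$$\sum_{j:\ \lambda_j\ge\lambda_*}V_j\lesssim\Gamma\lambda_*^{2r}.\tag{4.9}$$

By (a) and the operator monotonicity of $t\mapsto t^{2r-1}$, Assumption 2 yields

$$f_\rho=(L_{K,D}+\bar\lambda I)^{r-1/2}f_0\qquad\text{with }\|f_0\|_K^2\le2R^2.\tag{4.10}$$

Using $(t+\bar\lambda)^{2r-1}\le(\lambda+\bar\lambda)^{2r-1}(t+\lambda)/\lambda$, we deduce that

$$B(\lambda)\le2R^2\lambda(\lambda+\bar\lambda)^{2r-1}\lesssim a\lambda\lambda_*^{2r-1}\qquad\text{for }\lambda\le\lambda_*.\tag{4.11}$$

*Bias.* Consider the chain formed by the multiples $0,\ell,2\ell,\dots$ below $\hat\jmath$, followed by $\hat\jmath$. Every positive index $j$ in the chain passes, and $\tau_j$ is the parameter of its predecessor. Start from the last index of the chain whose parameter is below $\lambda_*$, which exists because $\lambda_0=1/n<\lambda_*$. Bound $B$ there by (4.11), and sum the later increments by (d) and (4.9). This gives $B(\hat\lambda)\lesssim\Gamma\lambda_*^{2r}$. Splitting the spectrum of $L_{K,D}$ at $\lambda_*$ and using (4.10), we also get

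$$\|b_{\hat\lambda}\|_K^2\le B(\hat\lambda)/\lambda_*+2R^2(\lambda_*+\bar\lambda)^{2r-1}\lesssim\Gamma\lambda_*^{2r-1}.$$

*Variance.* Let $j=\min\{\hat\jmath+1,J\}$. We claim that

$$V_j\lesssim\Gamma\lambda_*^{2r-1}\min\{\lambda_j,\lambda_*\}.$$

If $\lambda_j\ge\lambda_*$, this follows from (4.9). Otherwise $j<J$, so $j$ fails, and it follows from (d) and (4.11). The noise part $\tilde f=(L_{K,D}+\hat\lambda I)^{-1}S_D^T\varepsilon$ satisfies, by (c),

$$\|\tilde f\|_D^2+\hat\lambda\|\tilde f\|_K^2=\tfrac1n\varepsilon^TH_{\hat\lambda}\varepsilon\lesssim V_{\hat\jmath}\le\varrho V_j .$$

*Conclusion.* Since $\hat f-f_\rho=\tilde f-b_{\hat\lambda}$ and $\hat\lambda\ge\lambda_j/\varrho$, we obtain

$$\|\hat f-f_\rho\|_D^2\lesssim\varrho\,\Gamma\lambda_*^{2r},\qquad\|\hat f-f_\rho\|_K^2\lesssim\varrho^2\,\Gamma\lambda_*^{2r-1}.$$

By (a),

$$\|\hat f-f_\rho\|_\rho^2\le2\|\hat f-f_\rho\|_D^2+\bar\lambda\|\hat f-f_\rho\|_K^2\lesssim a\varrho^2\,\Gamma\lambda_*^{2r}.$$

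This proves (3.1). In part 1, $w=\varrho=n^{1/(m-1)}$ and $\omega\le2\varrho$. In parts 2 and 3, $\varrho\le4$, $\ \omega\le9$ and $w\le4^{\ell_n}\lesssim n^{s/4}$. The numbers of solves follow from the count after Definition 3.3. This completes the proof of Theorem 3.4. ∎
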